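\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\dt}{\Delta t}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tX}{\widetilde X}
\newcommand{\hX}{\widehat X}
\newcommand{\dr}[1]{\mathsf b[#1]}
\newcommand{\df}[1]{\mathsf s[#1]}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\err}{err}

\title{The Step Size Threshold for Strong Convergence of the\\ Consensus-Based Optimization Algorithm at Low Temperature}
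\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The consensus-based optimization (CBO) algorithm is the Euler--Maruyama discretization of a system of stochastic differential equations (SDEs). Its strong error is usually studied at a fixed inverse temperature $\alpha$, although accurate optimization requires $\alpha$ to be large. We determine how the step size $\dt$ must depend on $\alpha$ for a swarm of fixed size with isotropic diffusion in dimension $d\ge2$. Until three particles nearly tie for the best objective value, the error is at most $\alpha^A\sqrt{\dt}$ with high probability, where $A$ depends on the confidence level but not on $\alpha$ or $\dt$. Conversely, if the objective is quadratic near its minimizer, then for every $p$ no method that reads $\alpha^p$ values of the Brownian motion, even adaptively, approximates the SDEs as $\alpha\to\infty$. For objectives covered by both results, and up to the first near-tie of three particles, the algorithm therefore follows its SDEs if and only if $\dt$ decays faster than every power of $1/\alpha$. Both bounds come from Lyapunov functions showing that competition between the two best particles amplifies perturbations at an exponential rate of order $\log\alpha$.
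\end{abstract}

{\noindent\small\textbf{Keywords:} global optimization, consensus-based optimization, strong convergence, Euler--Maruyama, low temperature, lower error bounds}

{\noindent\small\textbf{AMS subject classifications:} 65C30, 60H10, 60H35, 65K10, 90C56}

\section{Introduction}

A basic task in optimization is to compute
\[
x^*=\operatorname*{arg\,min}_{x\in\R^d}\cE(x)
\]
when $\cE$ is nonconvex and only its values are available. Consensus-based optimization (CBO) \cite{PTTM} approaches it with $N$ particles, which are attracted to a weighted average of their positions and explore through a noise proportional to their distance from that average. Much of the theory is set in continuous time \cite{CCTT,FKR,GHV}, and reaches the implemented algorithm through an estimate of the time discretization error \cite{FKR,KST,BRV}.

We recall the algorithm with isotropic diffusion. The consensus point of $x=(x^1,\dots,x^N)\in\R^{Nd}$ is
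\[
x_\alpha(x)=\frac{\sum_i x^ie^{-\alpha\cE(x^i)}}{\sum_i e^{-\alpha\cE(x^i)}}.
\]
Let $\lambda,\sigma>0$, let $W=(W^1,\dots,W^N)$ consist of independent $d$-dimensional Brownian motions, and let $X_0^1,\dots,X_0^N$ be independent samples of a law $\rho_0$, independent of $W$. Starting from $\hX_0=X_0$, the algorithm computes
\begin{equation}\label{eq:EM}
\hX^i_{(k+1)\dt}=\hX^i_{k\dt}-\lambda\big(\hX^i_{k\dt}-x_\alpha(\hX_{k\dt})\big)\dt+\sigma\big|\hX^i_{k\dt}-x_\alpha(\hX_{k\dt})\big|\big(W^i_{(k+1)\dt}-W^i_{k\dt}\big).
\end{equation}
This is the Euler--Maruyama scheme for
\begin{equation}\label{eq:SDE}
\dd X^i_t=-\lambda\big(X^i_t-x_\alpha(X_t)\big)\dd t+\sigma\big|X^i_t-x_\alpha(X_t)\big|\dd W^i_t .
\end{equation}
As in \cite{BRV}, $\tX$ denotes the continuous-time extension of \eqref{eq:EM}. It solves \eqref{eq:SDE} with the coefficients frozen at the last grid point $\gamma(t)\le t$.

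\subsection{Contributions and main result}

Bonandin, Riedl and Veneruso \cite{BRV} prove mean square convergence of \eqref{eq:EM} to $x^*$. In their bound, time discretization contributes a term $C_{\mathrm{NA}}\dt$. The constant depends on $\alpha$, and $\alpha$ must grow with the desired accuracy. In computations, moreover, $N$ is limited by the budget, whereas increasing $\alpha$ costs nothing. This suggests the question we study: \emph{for a given swarm, how small must $\dt$ be, in terms of $\alpha$, for the algorithm to follow its SDEs?}

The weights switch across layers of width $1/\alpha$, so one might expect a condition such as $\dt\ll\alpha^{-2}$. The usual Gr\"onwall argument instead asks for $\dt\le e^{-C\alpha^2}$. Neither is the right answer.

Fix $T>0$. For $\varepsilon>0$, let $\tau_\varepsilon$ be the first time at which three particles of $X$ have objective values within $\varepsilon$ of $\min_i\cE(X^i_t)$. For $N=2$ we have $\tau_\varepsilon=\infty$. The error of a process $G$ is
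\[
\err_\varepsilon(G)=\max_{i\le N}\ \sup_{t\le T\wedge\tau_\varepsilon}|G^i_t-X^i_t|.
\]
A \emph{method with $n$ evaluations} reads $X_0$ and an independent random seed, and then evaluates $W$ at no more than $n$ times, each chosen measurably from the information gathered so far. It returns a c\`adl\`ag path $G$, again as a measurable function of that information. We write $\mathfrak M(n)$ for the class of these methods.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\lambda,\sigma,T>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that Assumption~\ref{ass:up} holds. For all $N\ge2$ and $\varepsilon,\delta>0$ there is $A<\infty$ such that
\[
\bP\Big(\err_\varepsilon(\tX)\ge\alpha^A\sqrt{\dt}\Big)\le\delta\qquad\text{for all }\alpha\ge2,\ 0<\dt\le1 .
\]
\item Suppose that Assumption~\ref{ass:low} holds. There are $c_0>0$ and, for every $p\ge1$, a constant $c_p>0$, both independent of $N$, such that for all $N\ge2$ and $\varepsilon\le c_0N^{-2/d}$,
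\[
\liminf_{\alpha\to\infty}\ \inf_{G\in\mathfrak M(\alpha^p)}\bP\Big(\err_\varepsilon(G)\ge c_pN^{-1/d}\Big)\ge c_p .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $d\ge2$ and suppose that both assumptions hold. Fix $N\ge2$ and $0<\varepsilon\le c_0N^{-2/d}$, and let $\alpha_n\to\infty$ and $\dt_n\to0$. Then
\[
\err_\varepsilon(\tX)\to0\ \text{ in probability}\qquad\Longleftrightarrow\qquad\frac{\log(1/\dt_n)}{\log\alpha_n}\to\infty .
\]
If $\rho_0$ has a finite fourth moment, the same condition characterizes convergence in mean square.
\end{corollary}

The corollary applies to $\cE(x)=|x|^2$ with Gaussian initial data. Even in this case, and for every $p$, the choice $\dt=\alpha^{-p}$ leaves an error that does not vanish as $\alpha\to\infty$. By part (ii), higher-order and adaptive schemes do not change this as long as they read polynomially many Brownian values. The error $N^{-1/d}$ is the typical distance from the best initial sample to $x^*$. Part (ii) also holds for the error on all of $[0,T]$, which can only be larger.

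These results relate to earlier work as follows.
\begin{itemize}
\item The estimate in \cite[Theorem~2.4]{BRV} compares $\tX$ with the mean-field dynamics and is uniform in $N$. Its constants come from Gr\"onwall's inequality and from the stability estimate of \cite{GHV}, whose constant is itself exponential in $\alpha$. The same strategy is used in \cite{BRV2}. The discretization error of the particle system is considered at fixed $\alpha$ in \cite{FKR,KST}. For fixed $N$, the consensus point has Lipschitz constant $O(\alpha)$ on bounded sets, which gives the factor $e^{C\alpha^2}$ mentioned above. Part (i) replaces this factor by a power of $\alpha$. Part (ii) shows that no single power serves for all confidence levels. We know of no earlier bound of either kind.
\item The works \cite{BHW,FHKM} avoid the discretization error by analyzing other schemes directly in discrete time. Part (ii) identifies a regime in which a pathwise comparison with \eqref{eq:SDE} is impossible at polynomial cost. It makes no claim about how well the algorithm optimizes.
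\item Formally, \eqref{eq:SDE} becomes a rank-based diffusion at $\alpha=\infty$. Two rank-based particles on the line with constant coefficients form a strongly solvable system \cite{FIKP}. For scalar SDEs with discontinuous diffusion coefficient, the Euler--Maruyama scheme can have a merely logarithmic rate \cite{LOG}. Specially constructed smooth SDEs can have arbitrarily slow rates \cite{JMY}. In our setting, the scheme has order $1/2$ in probability for each $\alpha$, and the question is how the constant grows. The closest mechanism we know is the repeated amplification of perturbations at a boundary found in \cite{BB} for obliquely reflected Brownian motion.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:disc} states the assumptions and reduces Theorem~\ref{thm:main} to a stability theorem and a separation theorem. These are proved in Sections~\ref{sec:stab} and~\ref{sec:sep}. The appendices contain three standard estimates and the order in which the parameters are chosen.

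\subsection{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\sig(z)=1/(1+e^{-z})$. The drift and diffusion coefficients of an It\^o process $F$ are denoted by $\dr F$ and $\df F$. Positive constants $c,C$ may change from line to line. A random variable is $O_{\bP}(a)$ if its quotient by $a$ is tight.

\section{Discussion of the main result}\label{sec:disc}

\subsection{Assumptions}

\begin{assumption}\label{ass:up}
The objective $\cE$ is of class $C^3$ and its critical points are isolated. The law $\rho_0$ has no atoms.
\end{assumption}

\begin{assumption}\label{ass:low}
The objective $\cE$ is locally Lipschitz. On a neighborhood of $x^*$ it equals $\cE(x^*)+(x-x^*)^\top H(x-x^*)$ with $H$ symmetric positive definite, and its infimum outside that neighborhood exceeds $\cE(x^*)$. The law $\rho_0$ has a bounded density that is bounded away from zero near $x^*$.
\end{assumption}

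\begin{remark}
Under either assumption, the coefficients of \eqref{eq:SDE} are locally Lipschitz and of linear growth, so there is a unique strong solution. Assumption~\ref{ass:up} covers multimodal objectives such as the Rastrigin function. Assumption~\ref{ass:low} allows any number of local minimizers, and we use its exact quadratic form to obtain scale invariance. No relation between $\lambda$ and $\sigma$ is required.
\end{remark}

\subsection{Proof of the main result}

We first describe the mechanism informally. Let $U$ measure the difference between the objective values of the two best particles.
\begin{itemize}
\item In the layer $|U|\lesssim1/\alpha$, the coefficients react strongly to the component of a perturbation that is normal to $\{U=0\}$. That component evolves as a martingale. It usually becomes very small, but occasionally grows and changes the whole perturbation.
\item The level sets of $\cE$ are curved. Each excursion of $U$ out of the layer therefore creates a new normal component, proportional to the height of the excursion.
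\item Excursions of height about $2^{-k}$ occur at rate $2^k$ per unit of local time. Each of the roughly $\log\alpha$ dyadic heights thus contributes equally.
\end{itemize}
Perturbations should then grow by a power of $\alpha$ whose exponent is proportional to a local time. This exponent is tight but unbounded. The next two theorems establish these two properties.

\begin{theorem}\label{thm:stab}
Suppose that $\cE\in C^3$. Let $\varepsilon>0$, and let $\cK\subset\R^{Nd}$ be a compact set on which $x^i\ne x^j$ and $\nabla\cE(x^i)\ne0$ for all $i\ne j$. There are $y_0,C>0$ with the following property. If $\alpha\ge2$, $\dt\le1$, and $\tau\le T\wedge\tau_\varepsilon$ is a stopping time before which $X\in\cK$ and $|\tX-X|\le y_0$, then
\[
\E\log^+\frac{|\tX_\tau-X_\tau|}{\alpha^2\sqrt{\dt}}\le C\log\alpha .
\]
\end{theorem}

For the second theorem we use a \emph{normalized objective}. This means that $H$ is diagonal and positive definite with $H_{11}=1$, and that, with $\nu(x)=\sqrt{x^\top Hx}$, we have $\cE=\nu^2$ on $\{\nu\le2\}$ and $\cE\ge4$ elsewhere. Write the first two particles as $x=(x_1,\check x)$ and $y=(y_1,\check y)$ in $\R\times\R^{d-1}$. On $\{x_1>0>y_1\}$ we use the smooth coordinates
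\begin{equation}\label{eq:coord}
\xi=\Big(u,\frac{\check x}{x_1},\frac{\check y}{y_1}\Big)\in\R^{2d-1},\qquad u=\frac1{\sqrt2}\log\frac{\nu(x)}{\nu(y)},\qquad\ell=\log\big(\nu(x)\nu(y)\big).
\end{equation}
They send $(e_1,-e_1)$ to the origin. A common dilation of $x$ and $y$ fixes $\xi$ and shifts $\ell$. The other particles are controlled through
\[
\Pi(X)=\sum_{k\ge3}\big(\nu(X^k)^{-2d}+\alpha^{-2}|X^k|^2\big).
\]

\begin{theorem}\label{thm:sep}
Let $d\ge2$ and let $\cE$ be locally Lipschitz and normalized. There are $\delta_0,\delta_1>0$ and, for each $q\ge1$, a constant $c_q'>0$, depending otherwise only on $d,H,\lambda,\sigma,T$, such that the following holds for each $N\ge2$ and all large $\alpha$. Let $X,X'$ solve \eqref{eq:SDE} with the same Brownian motion and with deterministic initial data satisfying
\begin{equation}\label{eq:init}
\begin{gathered}
|\xi_0|\le\delta_0/10,\qquad|\ell_0|\le1/40,\qquad\Pi(X_0),\Pi(X_0')\le\delta_1,\\
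\alpha^{-q}\le|\xi_0-\xi_0'|\le\alpha^{-1},\qquad|\ell_0-\ell_0'|\le\alpha^{1/20}|\xi_0-\xi_0'|.
\end{gathered}
\end{equation}
With probability at least $c_q'$, there is then a time $t\le T/2$ at which $\max_{i\le2}|X^i_t-X_t'^i|\ge c_q'$, and up to which, in both systems, particles $1,2$ have objective values below $2$ and all others have values at least $4$.
\end{theorem}

We now deduce the main result. For part (ii), we compare two solutions whose Brownian motions look the same to the method, following the coupling of noise technique of \cite{MY}. Their initial discrepancy is a L\'evy area, as in \cite{CC}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} By Lemma~\ref{lem:loc}, choose $\cK$ so that $X$ stays in it up to time $T$ with probability at least $1-\delta/2$, for every $\alpha$. Let $a=\alpha^{A_0}\sqrt{\dt}$ with $A_0>2$.

If $a\le y_0$, stop at $T\wedge\tau_\varepsilon$, at the exit from $\cK$, or when $|\tX-X|=a$, whichever comes first. Theorem~\ref{thm:stab} and Markov's inequality show that the last alternative has probability at most $C/(A_0-2)$. This is below $\delta/2$ for large $A_0$.

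If $a>y_0$, Lemma~\ref{lem:tight} provides $A_1\ge0$, independent of $\alpha$ and $\dt$, such that $\bP(\sup_{t\le T}|\tX_t-X_t|\ge2^{A_1}y_0)\le\delta$. In both cases $A=A_0+A_1$ works.

\smallskip
\emph{Part (ii), Step 1: normalization.} The dynamics commutes with translations, rotations and dilations, and multiplying $\cE$ by a constant only rescales $\alpha$. Move $x^*$ to the origin, diagonalize $H$, and take $s_0N^{-1/d}$ as the unit of length. For small $s_0$ we obtain a normalized objective. The new inverse temperature is $c_0N^{-2/d}\alpha$, where $c_0=H_{11}s_0^2$, and we call it $\alpha$ again. After increasing $p$ by one, it suffices to bound $\err_1$ from below by a constant for methods in $\mathfrak M(\alpha^p)$.

The new initial density is at most $Cs_0^d/N$ everywhere and at least $cs_0^d/N$ on $\{\nu\le2\}$. For $i\ne j$, let $A_{ij}$ be the event that the coordinates \eqref{eq:coord} of $(X_0^i,X_0^j)$ satisfy
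\[
|\xi|<\delta_0/20,\qquad u>\delta_0/40,\qquad|\ell|<1/80,
\]
and that $\sum_{k\ne i,j}\nu(X_0^k)^{-2d}\le\delta_1/2$. We have $\E\sum_k\min\{1,\nu(X_0^k)^{-2d}\}\le Cs_0^d$. Fixing $s_0$ small, Markov's inequality gives the last condition probability at least $1/2$. Hence $\bP(A_{ij})\ge cN^{-2}$. These events are disjoint, so their union has probability at least $c$.

\smallskip
\emph{Step 2: an unobserved interval.} Let $h=\alpha^{-p-2}$. The interval $[0,1/\alpha]$ contains $\lfloor\alpha^{p+1}\rfloor$ cells of length $h$ with disjoint interiors. For any given method, there is therefore a cell $[t_0,t_0+h]$ in whose interior it evaluates $W$ with probability at most $2/\alpha$. Set
\[
W'_{t_0+s}=W_{t_0}+W_{t_0+h}-W_{t_0+h-s}\qquad(0\le s\le h),
\]
and $W'=W$ outside the cell. Then $W'$ is a Brownian motion independent of $X_0$ and of the random seed. The method returns the same path for $W$ and $W'$, except with probability $2/\alpha$. Let $X'$ solve \eqref{eq:SDE} with data $(X_0,W')$.

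\smallskip
\emph{Step 3: the initial discrepancy.} Work on $A_{12}$, the other events being symmetric. By Lemma~\ref{lem:tight}, the displacement of all particles of both systems during $[0,1/\alpha]$ tends to zero in probability. Thus, with probability tending to one, the consensus point stays within $e^{-c\alpha}$ of particle $2$ during this time. That particle then moves by $O_{\bP}(e^{-c\alpha})$ in the cell.

Put $(x,y)=(X^1_{t_0},X^2_{t_0})$, $e=(x-y)/|x-y|$ and $Z_s=W^1_{t_0+s}-W^1_{t_0}$. The It\^o--Taylor expansion reads
\[
X^1_{t_0+h}=x-\lambda(x-y)h+\sigma|x-y|Z_h+\sigma^2|x-y|\int_0^h(e\cdot Z_s)\dd Z_s+O_{\bP}(h^{3/2}).
\]
Time reversal preserves $Z_h$ and exchanges the two indices of a double It\^o integral. Therefore
\[
X^1_{t_0+h}-X'^1_{t_0+h}=\sigma^2|x-y|\int_0^h\big((e\cdot Z_s)\dd Z_s-Z_s\,(e\cdot\dd Z_s)\big)+O_{\bP}(h^{3/2}).
\]
Since $d\ge2$, the integral has a component orthogonal to $e$. This component is a multiple of a L\'evy area, so it equals $h$ times a random variable with a fixed atomless law. For fixed $y$, the map $x\mapsto\xi$ is bi-Lipschitz near $e_1$. Consequently, \eqref{eq:init} holds at time $t_0+h$, with $q=p+3$, with probability tending to one. All of this is uniform in the choice of the cell.

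\smallskip
\emph{Step 4: conclusion.} After time $t_0+h$, the two systems are driven by the same increments, which are independent of the past. By Theorem~\ref{thm:sep}, with probability at least $cc_q'$ they differ by $c_q'$ at some time before $T$ and before either reaches its time $\tau_1$. If the method returns the same path for both, its error is at least $c_q'/2$ for one of them. The two errors have the same law, so
\[
2\,\bP\big(\err_1(G)\ge c_q'/2\big)\ge cc_q'-2/\alpha .
\]
Returning to the original unit of length proves part (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Sufficiency follows from part (i). If the condition fails, then $\dt_n\ge\alpha_n^{-p}$ along a subsequence, for some $p$. Along it, $G_t=\hX_{\gamma(t)}$ belongs to $\mathfrak M(\alpha_n^{p+1})$ for large $n$, and $\sup_{t\le T}|G_t-\tX_t|\to0$ in probability by Lemma~\ref{lem:tight}. Part (ii) now rules out convergence. The last assertion follows from the fourth moment bound in Lemma~\ref{lem:tight}.
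\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{sec:stab}

We add to the norm of the error a large multiple of its normal component. The latter is smoothed in the spirit of one-dimensional pathwise uniqueness proofs \cite{LG}, but at a scale that depends on the distance from the layer. The concavity of the logarithm then absorbs the large coefficients. Constants in this section are independent of $\alpha$ and $\dt$. Set
\[
D=\tX-X,\quad\mu=\alpha^2\sqrt{\dt},\quad n=\sqrt{|D|^2+\mu^2},\quad e_t=\alpha|\tX_t-\tX_{\gamma(t)}|,\quad n_*=n+e .
\]
On bounded sets, the coefficients of \eqref{eq:SDE} are $C\alpha$-Lipschitz. Freezing them at $\gamma(t)$ thus changes them by at most $Ce_t$, and $\E[e_t^2\mathbf 1_{t<\tau}]\le C\alpha^2\dt$.

Divide $[0,\tau]$ into epochs, starting a new one whenever $X$ has moved by $y_0$ since the start of the current one. It\^o's formula for the squared displacement shows that the expected number of epochs is at most $1+C/y_0^2$. In a given epoch, let $i,j$ be the best and second best particles at its start. Define
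\begin{gather*}
U=\cE(X^i)-\cE(X^j),\qquad V=\cE(\tX^i)-\cE(\tX^j)-U,\\
\omega=\sig(\alpha(U+V))-\sig(\alpha U),\qquad r=\sqrt{U^2+\alpha^{-2}}.
\end{gather*}

\begin{lemma}\label{lem:coef}
If $y_0$ is small, then throughout the epoch
\begin{gather*}
|\df D|+|\dr D|+|\df V|+|\dr V|\le C(|\omega|+n_*),\\
|\df V|\ge c|\omega|-Cn_*,\qquad r|\omega|\le C|V|\le Cn .
\end{gather*}
\end{lemma}

\begin{proof}
Consider the ball of radius $2y_0$ around the initial configuration of the epoch. For small $y_0$, every particle other than $i,j$ is at least $\varepsilon/2$ worse than particle $i$ on this ball. With $w=\sig(\alpha(\cE(x^i)-\cE(x^j)))$, we therefore have
\[
x^i-x_\alpha=w(x^i-x^j)-\mathfrak r,\qquad\alpha|\mathfrak r|+|\nabla\mathfrak r|\le C\alpha e^{-\alpha\varepsilon/2}\le C.
\]
Hence $|x_\alpha(\tX)-x_\alpha(X)|\le C(|\omega|+|D|)$, which gives the first estimate.

The function $|wz-\mathfrak r|-w|z|$ is Lipschitz in $z$ and $\mathfrak r$. As a function of $\log w$ it has Lipschitz constant $2|\mathfrak r|$, and $\log w$ is $C\alpha$-Lipschitz in $x$. It follows that $|x^i-x_\alpha|-w|x^i-x^j|$ is $C$-Lipschitz. The part of $\df V$ that multiplies $\dd W^i$ is thus $\sigma\omega|X^i-X^j|\nabla\cE(X^i)+O(n_*)$, which proves the second estimate.

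The last one follows from $|\omega|\le1$ if $|V|\ge r/4$. Otherwise it follows from the mean value theorem, since $\alpha\sig'(\alpha z)\le C(z^2+\alpha^{-2})^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
In a fixed epoch, put $z=nr$ and $\varrho=\sqrt{V^2+z^2}$. We have $r\le C$, $|\df r|\le C$ and $|\dr r|\le C/r$. Lemma~\ref{lem:coef} gives
\[
|\df n|\le C(|\omega|+n_*),\qquad\dr n\le C\frac{\omega^2+n_*^2}{n},\qquad|\df z|\le Cn_*,\qquad\dr z\le\frac{Cn_*^2}{nr}.
\]
It also gives $z|\df V|\le Cn|V|+Czn_*\le Cn_*\varrho$. Using $\varrho\ge nr$ and $|V|\ge\varrho-z$, we obtain
\begin{align*}
\dr\varrho&=\frac{V\dr V+z\dr z}{\varrho}+\frac{|z\df V-V\df z|^2}{2\varrho^3}\le\frac{Cn_*^2}{nr},\\
|\df\varrho|&\ge|\df V|-\frac z\varrho|\df V|-|\df z|\ge c|\omega|-Cn_* .
\end{align*}
Let $F=n+K\varrho$ with $K$ large. Then $n\le F\le CKn$ and $|\df F|\ge(cK-C)|\omega|-CKn_*$. Consequently,
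\[
\dr{\log F}=\frac{\dr F}{F}-\frac{|\df F|^2}{2F^2}\le\Big(CK-\frac{(cK-C)^2}{4}\Big)\frac{\omega^2}{F^2}+\frac{CK^2n_*^2}{n^2r}.
\]
Fix $K$ so that the bracket is negative. Since $r\ge1/\alpha$ and $n\ge\mu$, we find
\[
\dr{\log F}\le\frac Cr+\frac{C\alpha e^2}{\mu^2}.
\]

Now sum over the epochs. Because $|\log F-\log n|\le C$, each change of epoch costs at most a constant. Writing $U_{ij}=\cE(X^i)-\cE(X^j)$, we get
\[
\E\log\frac{n_\tau}{\mu}\le C+C\sum_{i<j}\E\int_0^\tau\frac{\dd t}{\sqrt{U_{ij}^2+\alpha^{-2}}}.
\]
On $\cK$ we have $|\df{U_{ij}}|\ge c$, because $|X^i-x_\alpha|+|X^j-x_\alpha|\ge|X^i-X^j|$ and the gradients do not vanish. Each $U_{ij}$ is also bounded, with bounded coefficients. Lemma~\ref{lem:occ} therefore bounds every integral by $C\log\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{sec:sep}

We change the measure so that the two best particles descend quickly towards the minimizer, exchanging the lead many times. We then show that only a bounded amount of local time can accumulate before the two systems separate. The proof adds a bounded corrector to the logarithm of their distance, a standard device for Lyapunov exponents \cite{BS}. Our corrector is modeled on the functions used in sharp inequalities for conjugate functions near the exponent one \cite{Pich}.

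In this section, $c$, $C$ and $O(\cdot)$ depend only on $d,H,\lambda,\sigma,T$. A subscript $B$ allows dependence on a further parameter $B\ge1$. We will choose $B$ large in terms of $q$, then $\bar h=8^{-k_0}$ small in terms of $B$, and finally $\alpha$ large.

\paragraph{The dynamics in the coordinates \eqref{eq:coord}.}
For $N=2$, while both particles lie in $\{\nu\le2\}$, the weight of particle $2$ is
\begin{equation}\label{eq:w}
w=\mathsf w(u,\ell):=\sig\big(2\alpha e^\ell\sinh(\sqrt2u)\big).
\end{equation}
Since $x-x_\alpha=w(x-y)$ and $y-x_\alpha=(1-w)(y-x)$, It\^o's formula gives
\begin{equation}\label{eq:xi}
\dd(\xi,\ell)=\big(w\Sigma_+(\xi)+(1-w)\Sigma_-(\xi)\big)\dd(W^1,W^2)+b(\xi,w)\dd t.
\end{equation}
Here $\Sigma_+=\sigma|x-y|(\partial_x(\xi,\ell),0)$ and $\Sigma_-=\sigma|x-y|(0,\partial_y(\xi,\ell))$. These matrices and $b$ are smooth, and by scale invariance they do not depend on $\ell$.

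Let $\Gamma$ consist of the $\xi$-rows of $\Sigma_+-\Sigma_-$, and let $a_\pm$ be the $u$-row of $\Sigma_\pm$. At $\xi=0$, direct differentiation gives
\[
\Gamma\Gamma^\top=4\sigma^2I_{2d-1},\qquad a_+=\sqrt2\sigma(e_1,0),\qquad a_-=\sqrt2\sigma(0,e_1).
\]
We can therefore fix $\delta_0\le1/20$ so that
\begin{equation}\label{eq:geo}
\tfrac9{10}I\le\frac{\Gamma\Gamma^\top}{4\sigma^2}\le\tfrac{11}{10}I\quad\text{for }|\xi|\le2\delta_0,\qquad|a|\ge c\quad\text{for }a\in\operatorname{conv}\{a_\pm(\xi):|\xi|\le2\delta_0\}.
\end{equation}

\paragraph{Stopping and change of measure.}
For general $N$, let $U,U'$ be the $u$-coordinates of the two systems, and define $w,w'$ by \eqref{eq:w}. Put
\[
Q=\xi-\xi'=(V,Q_+,Q_-),\qquad Y=\ell-\ell',\qquad\omega=w-w',\qquad\kappa=|\omega|/|Q|.
\]
For $t_1\le\min\{1,T/2\}$, let $\zeta$ be the first time at which one of the following occurs:
\begin{itemize}[leftmargin=40pt]
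\item[(S)] $|(Q,Y)|=\bar h$;
\item[(F1)] $t=t_1$;
\item[(F2)] $|\xi|=\delta_0$, or $|\ell+\sqrt2Bt|=1/4$, or $\max\{\Pi(X),\Pi(X')\}=4^{-d}$;
\item[(F3)] $|Q|=\alpha^{-q-1}$, or $|Y|=\alpha^{1/5}|Q|$.
\end{itemize}
We want to show that (S) occurs first. All estimates below refer to times up to $\zeta$.

Up to $\zeta$, particles $1,2$ have values below $2$, while the others have values at least $4$ and norms at most $\alpha$. The other particles therefore change the consensus point by at most $e^{-\alpha}$. Thus \eqref{eq:xi} holds for both systems with an error $O_B(e^{-\alpha})$ in the coefficients. By (F3), this error is smaller than $|Q|$ for large $\alpha$.

By Girsanov's theorem, there is a measure $\bQ$ under which $(W^1,W^2)$ acquires the drift
\[
-\sqrt2B\,\frac{(X^1,X^2)}{\sigma|X^1-X^2|}\,\mathbf 1_{t<\zeta}.
\]
This drift is bounded by $CB$. From now on, drifts and expectations refer to $\bQ$. In \eqref{eq:xi}, the change of measure adds $-B(2w-1)$ to the drift of $U$ and $-\sqrt2B$ to that of $\ell$. It adds nothing to the other coordinates. For the second system the same is true with $w'$ in place of $w$, up to $O(B|Q|)$. Subtracting the two equations gives
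\begin{equation}\label{eq:Q}
\df Q=\omega\Gamma+O(|Q|),\qquad|\df Y|\le C(|\omega|+|Q|),\qquad|\dr Q|+|\dr Y|\le C_B(|\omega|+|Q|).
\end{equation}
The second-order term in the drift of $\log|Q|$ is $\big(|\df Q|^2-2|\df Q^\top Q|^2/|Q|^2\big)/(2|Q|^2)$. Since $2d-1\ge3$, \eqref{eq:geo} and Young's inequality yield
\begin{equation}\label{eq:logQ}
\dr{\log|Q|}\ge c\kappa^2-C_B,\qquad|\df{\log|Q|}|\le C(1+\kappa).
\end{equation}

\begin{lemma}\label{lem:fail}
One can choose $\delta_1$ and $t_1$, independently of $B$, $q$ and $N$, so that for large $\alpha$ the $\bQ$-probability of stopping through \textup{(F2)} or \textup{(F3)} is at most $1/4$.
\end{lemma}

\begin{proof}
Since $(2w-1)U\ge0$, the drift of $|\xi|^2$ is at most $C$. So is the drift of $(\ell+\sqrt2Bt)^2$. By \eqref{eq:init}, each of the first two alternatives in (F2) has probability at most $1/100+Ct_1$. For $k\ge3$ we have $|X^k-x_\alpha|\le C|X^k|$, and hence $\dr\Pi\le C\Pi$ in both systems. The third alternative thus has probability at most $C\delta_1$. Choose $t_1$ and $\delta_1$ so that the sum of these bounds is below $1/5$.

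For (F3), set $n_j=\alpha^{j/20}|Q_0|$ and $\theta_j=\zeta\wedge\inf\{t:|Q_t|\ge n_j\}$. By \eqref{eq:logQ}, the stopped process $e^{-C_Bt}|Q_t|^{-\beta}$ is a supermartingale for some small $\beta>0$. For $j\ge0$, this gives
\[
\bQ\Big(\theta_j<\zeta,\ \inf_{\theta_j\le t\le\zeta}|Q_t|\le n_{j-1}\Big)\le C_B\alpha^{-\beta/20}.
\]
Next, $\dr{|Q|^2}\ge c\omega^2-C_B|Q|^2$ implies $\E\int_0^{\theta_j}\omega^2\dd t\le C_Bn_j^2$. For $j\ge1$, \eqref{eq:init}, \eqref{eq:Q} and Doob's inequality then give
\[
\bQ\Big(\sup_{t\le\theta_j}|Y_t|\ge n_{j+1}\Big)\le C_B\alpha^{-1/10}.
\]
At most $20q+2$ indices are relevant. Outside the union of these events, $|Q|>n_{j-1}$ and $|Y|<n_{j+2}$ on every interval $[\theta_j,\theta_{j+1}]$ with $\theta_j<\zeta$. This excludes (F3).
\end{proof}

\paragraph{The layer.}
For $s\in[0,1]$, write $U^s=(1-s)U+sU'$. By \eqref{eq:geo}, we have $c\le|\df{U^s}|\le C$. The \emph{layer} is the set of times
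\[
\cL=\Big\{\min_{0\le s\le1}|U^s|\le1/\alpha\Big\}.
\]
Let $f(x)=\int(x-z)^+\alpha(1-\alpha|z|)^+\dd z$. This convex $C^2$ function satisfies $x^+\le f(x)\le x^++1/\alpha$, and it equals $x^+$ for $|x|\ge1/\alpha$. Define
\[
r_\pm=\int_0^1f(\pm U^s)\dd s,\qquad r=r_++r_-+\alpha^{-1/2},\qquad\cG=\int_0^1f''(U^s)|\df{U^s}|^2\dd s .
\]
The time integral of $\cG$ plays the role of the local time. We have
\begin{equation}\label{eq:r}
|\df{r_\pm}|\le C,\qquad\dr{r_\pm}=\tfrac12\cG+O_B(1),\qquad0\le\cG\le C\min\{\alpha,|V|^{-1}\}\mathbf 1_\cL .
\end{equation}
We also set
\[
v=\frac V{|Q|},\qquad\chi_\pm=\frac{|Q_\pm|^2}{|Q|^2},\qquad\varrho=\sqrt{v^2+r^2}\le2,\qquad I=\frac{|r\df v-v\df r|^2}{2\varrho^3}.
\]
The functions $v$ and $\chi_\pm$ are smooth and homogeneous of degree zero in $Q\ne0$. By \eqref{eq:Q}, their diffusion coefficients are $O(1+\kappa)$ and their drifts are $O(\kappa^2)+O_B(1)$. Consequently,
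\begin{equation}\label{eq:rho}
|\df\varrho|\le C(1+\kappa),\qquad\dr\varrho\ge I-C\kappa^2-C_B,\qquad\df v=\frac{\df V}{|Q|}-v\,\df{\log|Q|}.
\end{equation}

\begin{lemma}\label{lem:layer}
The following estimates hold.
\begin{enumerate}[label=(\alph*)]
\item The process $\cJ=1+\kappa/\varrho+\mathbf 1_\cL/r+\cG+\log^2r$ satisfies $\E\int_0^\zeta\cJ\dd t\le C_B$.
\item On $\cL$, if $\varrho\ge\alpha^{-1/4}$, then
\[
|v|\ge\varrho/2,\qquad\kappa\ge c_B|v|\cG,\qquad\kappa\ge c_B\min\{|Q|^{-1},\alpha^{3/4}\}.
\]
\item Outside $\cL$, if $\kappa\le1$, then $I\ge c\chi_\pm/\varrho-C$, where $\pm$ is the common sign of $U$ and $U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $\omega=\omega_1+\omega_2$, where $\omega_1=\mathsf w(U,\ell)-\mathsf w(U',\ell)$ and $\omega_2=\mathsf w(U',\ell)-\mathsf w(U',\ell')$. Since $c_B\le e^\ell,e^{\ell'}\le C$, differentiation of \eqref{eq:w} gives, with $c_B\le1$,
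\begin{equation}\label{eq:om}
|\omega_1|\le C|V|J,\qquad J:=\alpha\int_0^1e^{-c_B\alpha|U^s|}\dd s,\qquad|\omega_2|\le C|Y|e^{-c_B\alpha|U'|}.
\end{equation}
On $\cL$ we also have
\begin{equation}\label{eq:meas}
\operatorname{Leb}\{s\in[0,1]:|U^s|\le2/\alpha\}\ge\min\{1,(\alpha|V|)^{-1}\}.
\end{equation}

(a) We have $\varrho\ge\max\{|v|,\alpha^{-1/2}\}$ and $|Y|\le\alpha^{1/5}|Q|$. Hence $\kappa/\varrho\le CJ+C\alpha e^{-c_B\alpha|U'|}$. Next, $r\ge\alpha^{-1/2}+|V|/4$, so \eqref{eq:r} and \eqref{eq:meas} give $\mathbf 1_\cL/r+\cG\le CJ$. Finally, $|U+U'|/2\le r\le1$. Applying Lemma~\ref{lem:occ} to the processes $U^s$ bounds the expected integral of each term.

(b) On $\cL$ we have $r\le2\alpha^{-1/2}+|V|\le(2\alpha^{-1/4}+\bar h)\varrho\le\varrho/2$, so $|v|\ge\varrho/2$. The derivative $\partial_u\mathsf w$ is positive, and it is at least $c_B\alpha$ for $|u|\le2/\alpha$. By \eqref{eq:meas},
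\[
|\omega_1|\ge c_B\min\{1,\alpha|V|\}\ge c_B\min\{1,\alpha^{3/4}|Q|/2\}.
\]
On the other hand, $|\omega_2|\le C\min\{\bar h,\alpha^{1/5}|Q|\}$. This is at most $|\omega_1|/2$ for small $\bar h$ and large $\alpha$. Thus $|\omega|\ge c_B\min\{1,\alpha|V|\}$. Dividing by $|Q|$ and using \eqref{eq:r} proves both bounds on $\kappa$.

(c) We treat the sign $+$. The other case is the same, with particle $2$ in place of particle $1$. Write $a=\df U$ and $a'=\df{U'}$. Then $\df V=a-a'$ and $\df r=(a+a')/2$, so $|\df r|\ge c$. Also $|\df v|\le C$, because $\kappa\le1$. If $|v|\ge C_1r$ for a large constant $C_1$, it follows that $|r\df v-v\df r|\ge c\varrho$, which proves the claim.

Suppose now that $|v|<C_1r$, so that $r\ge c\varrho$. This is where the curvature of the level sets enters. Since $w,w'\ge1/2$, the $W^1$-parts of $a$ and $a'$ have length at least $c$. They are parallel to $HX^1$ and $HX'^1$, so by \eqref{eq:coord} the sine of the angle between them is at least $c|Q_+|$. For every $\theta\in\R$ we have $\max\{|1-\theta|,|1+\theta|\}\ge1$, and therefore
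\[
|(a-a')-\theta(a+a')|=|(1-\theta)a-(1+\theta)a'|\ge c|Q_+|.
\]
Projecting onto the orthogonal complement of $\df r$ and using \eqref{eq:rho}, we obtain
\[
|r\df v-v\df r|\ge r\big(c\sqrt{\chi_+}-C|v|\big).
\]
The square of the left-hand side is thus at least $c\varrho^2\chi_+-C\varrho^4$, which proves (c).
\end{proof}

The next lemma is the core of the argument. It is essential that the coefficients of $\Lambda\cG$ and $\kappa^2$ do not depend on $B$.

\begin{lemma}\label{lem:key}
Let $\bar h^{-1/3}\le\Lambda\le\log\alpha$ and $\eta=1/\Lambda$. Define
\[
\Psi=K\varrho^{1+\eta}+RL(\varrho),\qquad R=\chi_+r_++\chi_-r_-,\qquad L(\varrho)=\Lambda(1-\varrho^\eta).
\]
There is a constant $K$, independent of $B$, such that $|\Psi|\le C$ and, whenever $|Q|\le\Lambda^{-3}$,
\[
\dr\Psi\ge c\Lambda\cG-C\kappa^2-C_B\cJ .
\]
All constants are independent of $\Lambda$.
\end{lemma}

\begin{proof}
We have $0\le R\le r\le\varrho$ and $-1\le L(\varrho)\le\log^+(1/\varrho)$. Hence $r|L(\varrho)|\le C$, and $\Psi$ is bounded. Regarding $\Psi$ as a function of $(\varrho,R)$, we obtain
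\begin{equation}\label{eq:ito}
\dr\Psi=\partial_\varrho\Psi\,\dr\varrho+\tfrac12\partial_\varrho^2\Psi\,|\df\varrho|^2+L\,\dr R-\varrho^{\eta-1}\df R\cdot\df\varrho,
\end{equation}
where, for $K\ge2$,
\[
(K-1)\varrho^\eta\le\partial_\varrho\Psi\le4K,\qquad\partial_\varrho^2\Psi\ge\eta\varrho^{\eta-1}.
\]
Since $\chi_++\chi_-=1-v^2$, \eqref{eq:r} gives $\dr R=\frac12(1-v^2)\cG+O(r\kappa^2+\kappa)+O_B(1)$. Using $|L|\kappa\le L^2+\kappa^2$ and $L^2\le C\cJ$, we find
\[
L\,\dr R\ge\tfrac12(1-v^2)L\cG-C\kappa^2-C_B\cJ.
\]
The last term of \eqref{eq:ito} is bounded in absolute value by $M+C(1+\kappa^2)$, where
\[
M=C\varrho^{\eta-1}\big(\chi_+|\df{r_+}|+\chi_-|\df{r_-}|\big)(1+\kappa).
\]
On $\cL$, and also wherever $\kappa>1$, we have $M\le C\cJ$. At all other times, let $\pm$ be the common sign of $U$ and $U'$. Then $\df{r_\mp}=0$, and Lemma~\ref{lem:layer}(c) gives
\[
M\le C\varrho^{\eta-1}\chi_\pm\le C\varrho^\eta(I+1).
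\]
The first term of \eqref{eq:ito} contains $(K-1)\varrho^\eta I$ by \eqref{eq:rho}. We fix $K$ so large that it absorbs $C\varrho^\eta I$. At all times, therefore,
\begin{equation}\label{eq:gain}
\dr\Psi\ge\tfrac12(1-v^2)L\cG+\tfrac12\eta\varrho^{\eta-1}|\df\varrho|^2-C\kappa^2-C_B\cJ.
\end{equation}

Outside $\cL$ we have $\cG=0$, and the claim follows. On $\cL$, suppose first that $\varrho\le e^{-\Lambda/4}$. Then $L\ge\Lambda/5$ and $1-v^2\ge1/2$, so the first term of \eqref{eq:gain} gives the claim.

Suppose finally that we are on $\cL$ and that $\varrho>e^{-\Lambda/4}\ge\alpha^{-1/4}$. The first term of \eqref{eq:gain} is at least $-\cJ$. Lemma~\ref{lem:layer}(b) gives
\[
|v|\ge\varrho/2,\qquad\kappa\ge c_B\Lambda^3,\qquad\kappa^2\ge c_B\Lambda^3\varrho\,\cG.
\]
By \eqref{eq:geo}, \eqref{eq:Q} and \eqref{eq:rho},
\[
|\df\varrho|\ge\tfrac12|\df v|-C\ge c\kappa-C\varrho\kappa-C.
\]
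For small $\bar h$, $\kappa$ is large enough to absorb the last constant. Hence $\kappa^2\le C(|\df\varrho|^2+\varrho^2\kappa^2)$, and
\[
\Lambda\cG\le\frac{C_B}{\Lambda^2}\Big(\frac{|\df\varrho|^2}{\varrho}+\kappa^2\Big)\le\tfrac12\eta\varrho^{\eta-1}|\df\varrho|^2+\kappa^2.
\]
The last step uses $\varrho^\eta\ge e^{-1/4}$ and that $\Lambda\ge\bar h^{-1/3}$ is large in terms of $B$. Inserting this in \eqref{eq:gain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Combining Lemma~\ref{lem:key} with \eqref{eq:logQ}, we obtain, whenever $|Q|\le\Lambda^{-3}$,
\begin{equation}\label{eq:comb}
c\Lambda\cG\le\dr{\Psi+C\log|Q|}+C_B\cJ.
\end{equation}
Let $k_1=\lfloor\log_2\log\alpha\rfloor$ and $\zeta_k=\zeta\wedge\inf\{t:|Q_t|\ge8^{-k}\}$. Then $\zeta_{k_0}=\zeta$, and $|Q_0|<8^{-k_1}$ for large $\alpha$. We integrate \eqref{eq:comb} as follows.
\begin{itemize}
\item On $[0,\zeta_{k_1}]$ we take $\Lambda=2^{k_1}\ge\frac12\log\alpha$. There $\log|Q|$ increases by at most $q\log\alpha$.
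\item On $[\zeta_{k+1},\zeta_k]$, for $k_0\le k<k_1$, we take $\Lambda=2^k$. There $\log|Q|$ increases by at most $\log8$.
\end{itemize}
For fixed $\alpha$, all stochastic integrands are bounded up to $\zeta$. Taking expectations and using Lemma~\ref{lem:layer}(a), we get
\begin{equation}\label{eq:budget}
\E\int_0^\zeta\cG\dd t\le Cq+C_B\sum_{k=k_0}^{k_1}2^{-k}\le Cq+1,
\end{equation}
provided that $k_0$ is large in terms of $B$.

We next bound the same quantity from below. If $|U|\ge2\bar h$, then every $U^s$ has the sign of $U$ and modulus at least $\bar h$. For large $\alpha$ this implies $|2w-1|,|2w'-1|\ge1/2$. Taking $B\bar h\le1$, we find $\dr r\le-B/2+C$ at such times. At all times, $\dr r\le\cG+C_B$. By Lemma~\ref{lem:occ}, the expected time spent in $\{|U|<2\bar h\}$ is at most $C_B\bar h$. Since $0\le r\le1$, it follows that
\[
\frac B2\,\E\zeta\le\E\int_0^\zeta\cG\dd t+C+C_B\bar h\le Cq
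\]
for small $\bar h$, where we used \eqref{eq:budget}. The last constant does not depend on $B$. We can thus choose $B$ so that $\E\zeta\le t_1/4$, and then (F1) has $\bQ$-probability at most $1/4$.

Together with Lemma~\ref{lem:fail}, this shows that the event $S$ of stopping through (S) satisfies $\bQ(S)\ge1/2$. The Girsanov drift is bounded by $CB$, so the Cauchy--Schwarz inequality gives
\[
\bP(S)\ge\frac{\bQ(S)^2}{\E_{\bP}(\mathrm d\bQ/\mathrm d\bP)^2}\ge\tfrac14e^{-CB^2}.
\]
On $S$, the coordinates $(\xi,\ell)$ and $(\xi',\ell')$ at time $\zeta$ are at distance $\bar h$, and they lie in a compact set that depends only on $B$. Hence $\max_{i\le2}|X^i_\zeta-X'^i_\zeta|\ge c_B\bar h$. The required bounds on the objective values hold up to $\zeta$, and neither $B$ nor $\bar h$ depends on $N$.
\end{proof}

\section{Conclusion}

For a fixed swarm, competition between the two best particles amplifies errors by a random power of $\alpha$. The exponent is tight, so every superpolynomially small step size suffices. It is also unbounded, so no polynomial step size suffices, and neither does any other method based on polynomially many Brownian values.

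Three restrictions remain. For $N\ge3$, we prove the upper bound only until three particles nearly tie for the lead, and we do not show that such ties are avoided. The lower bound requires an objective that is exactly quadratic near its minimizer. Finally, we do not treat anisotropic diffusion.

\appendix
\section{Technical auxiliary results}

The facts from stochastic calculus used here can be found in \cite{RY}.

\begin{lemma}\label{lem:tight}
Fix $N$. The laws of $X$ and $\tX$ on $C([0,T],\R^{Nd})$, for $\alpha>0$ and $\dt\le1$, form a tight family. If $\rho_0$ has a finite fourth moment, then $\E\sup_{t\le T}(|X_t|^4+|\tX_t|^4)$ is bounded uniformly in $\alpha$ and $\dt$.
\end{lemma}

\begin{proof}
Since $|x_\alpha(x)|\le\max_i|x^i|$, the coefficients grow linearly with constants independent of $\alpha$. Conditionally on $X_0$, the Burkholder--Davis--Gundy and Gr\"onwall inequalities bound the fourth moment of the supremum by $C|X_0|^4$. They also bound that of an increment over $[s,t]$ by $C|X_0|^4|t-s|^2$. Kolmogorov's criterion gives tightness.
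\end{proof}

\begin{lemma}\label{lem:occ}
Let $U$ be a real It\^o process with $|\dr U|\le M$ and $M^{-1}\le|\df U|\le M$ before a stopping time $\tau\le T$. For every Borel function $\varphi\ge0$,
\[
\E\int_0^\tau\varphi(U_t)\dd t\le C(M,T)\int_\R\varphi(x)\dd x .
\]
\end{lemma}

\begin{proof}
By Tanaka's formula, the expected local time at any level is at most $\E|U_\tau-U_0|+MT\le C(M,T)$. Apply the occupation times formula.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $d\ge2$ and suppose that Assumption~\ref{ass:up} holds. For every $N$ and $\delta>0$, there is a compact set $\cK$ as in Theorem~\ref{thm:stab} such that $\bP(X_t\in\cK\text{ for all }t\le T)\ge1-\delta$ for all $\alpha$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tight}, we may stop when a particle leaves a large ball. This ball contains finitely many critical points $z$. The drift of each particle is at most $\lambda/\sigma$ times its noise intensity. Girsanov's theorem therefore removes all drifts, with densities whose second moments are bounded uniformly in $\alpha$.

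Under the new measure, each of the processes $X^i-z$ and $X^i-X^j$ is a time-changed $d$-dimensional Brownian motion. Its starting point is almost surely nonzero and has a law independent of $\alpha$. Points are polar for $d\ge2$. Hence the probability of coming within $\epsilon$ of zero before leaving a fixed ball tends to zero with $\epsilon$, uniformly in $\alpha$. The Cauchy--Schwarz inequality transfers this to $\bP$.
\end{proof}

\section{Constants appearing in the lower bound}

The parameters are chosen in the order listed. All may depend on $d,H,\lambda,\sigma,T$.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Parameter}&\textbf{Chosen in}&\textbf{Further dependencies}\\ \hline
$\delta_0$&Equation \eqref{eq:geo}&none\\
$\delta_1,t_1$&Lemma~\ref{lem:fail}&none\\
$K$&Lemma~\ref{lem:key}&none\\
$s_0,c_0$&Proof of Theorem~\ref{thm:main}&$\cE,\rho_0$\\
$B$&Proof of Theorem~\ref{thm:sep}&$p$, through $q$\\
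$\bar h$&Section~\ref{sec:sep}&$B$\\
Threshold for $\alpha$&Last&$N,p$ and all of the above\\ \hline
\end{tabular}
\end{center}

\end{document}
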